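# The Price of Descent in Learning the Distributed LQ Regulator

Claude

*Autonomous unpublished manuscript*

**Abstract.** Under a Quadratically Invariant (QI) constraint, the finite-horizon Linear Quadratic (LQ) cost is gradient dominated on every sublevel set. We ask how many steps policy optimization needs when the plant is fixed and the horizon $N$ grows. The undamped Gauss–Newton method reaches the exact optimum in $\lceil\log_2(N+1)\rceil$ steps. In contrast, for time-invariant policies, every method that keeps the cost under control along its steps can need exponentially many, even if it knows the model. For stable plants we characterize exactly when this happens. We also prove a sharp trade-off, $\log T\cdot\log b\asymp N$, between the number of steps $T$ and the largest cost per stage $b$ met along the way, and we compute the exact exponential decay rate of the gradient dominance constant.

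## 1. Introduction

Policy optimization tunes a controller by repeatedly adjusting its gains. For distributed control in infinite horizon it faces a topological difficulty: the stabilizing static gains with a given structure may form many connected components (Feng and Lavaei, 2019). Furieri, Zheng and Kamgarpour (2020) avoided this difficulty by using output-history policies over a finite horizon, where all policies have finite cost. They proved that QI problems have a positive gradient dominance constant on each sublevel set, and deduced that a zeroth-order method finds the global optimum.

Their constant comes from a compactness argument at a fixed horizon. This leaves open whether truncating the horizon removes the infinite-horizon obstructions or only converts them into running time. We show that it converts them, and we determine the price.

**Our contributions.** First, we show that Gauss–Newton solves every QI problem in logarithmically many steps, and we find the exact decay rate of the gradient dominance constant. Second, our main result bounds the number of straight steps needed by *any* method that respects a cost budget. The reason is that such a step moves the fastest unstable pole of the controller by an exponentially small amount. A matching construction gives the trade-off between steps and budget. Third, for scalar plants we find a cost threshold at which the number of steps jumps from $O(1)$ to $e^{\Theta(N)}$. It can exceed the optimal cost by any factor, even when a fixed finite impulse response (FIR) controller is almost optimal.

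**Related work.** Gradient dominance was established for state feedback by Fazel et al. (2018) and, in finite horizon, by Hambly et al. (2021). For output feedback, Fallah et al. (2025) obtain it for a restricted class of policies that also feed back past inputs, and Zheng and Tang (2026) rule out spurious local minima for full-order state-space controllers. These parametrizations differ from ours. For QI problems, the closest results are those of Furieri and Kamgarpour (2020) and Furieri et al. (2020), which do not quantify the effect of the horizon.

Ziemann et al. (2022) give lower bounds caused by noisy gradient estimates, and Li et al. (2023) give an exponential lower bound for softmax policy gradient in Markov decision processes. Our bound assumes exact information and allows all search directions. Counting the segments of a descent path is the idea of Jarre (2013), who proved an exponential bound for a variant of Nesterov's Chebyshev–Rosenbrock test function. We know of no such bound for an LQ cost, nor of a matching trade-off with the budget. Describing stable controllers through a logarithm is classical (Ganesh and Pearson, 1989). The doubling behind our Gauss–Newton result is the one used to invert power series (Kung, 1974).

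## 2. Background and Problem Statement

**Notation:** For a matrix power series $X=\sum_k X_k\lambda^k$, we write $[X]_N=\sum_{k<N}X_k\lambda^k$ and $\|X\|_2^2=\sum_k\|X_k\|_F^2$. The space $H_2$ consists of the series with $\|X\|_2<\infty$. "The disk" is $\{|\lambda|<1\}$. The letter $c\ge1$ denotes a constant that is independent of $N$ and may increase from line to line.

### 2.1 The LQ problem with a QI constraint

Consider the system and cost

$$x_{t+1}=A_tx_t+B_tu_t+w_t,\qquad y_t=C_tx_t+v_t,$$

$$J=\mathbb E\Big[\sum_{t=0}^{N}y_t^{\mathsf T}M_ty_t+\sum_{t=0}^{N-1}u_t^{\mathsf T}R_tu_t\Big],$$

where $u_t\in\mathbb R^m$, $y_t\in\mathbb R^p$, $M_t\succeq0$ and $R_t\succ0$. The noises are independent and centered, with covariances $\Sigma_w,\Sigma_v\succ0$. The initial state is independent of them and has finite second moment.

Stacking the signals gives $\mathbf y=\mathbf{Gu}+\boldsymbol\eta$, where $\mathbf G$ is strictly causal and $\boldsymbol\Sigma=\mathbb E[\boldsymbol\eta\boldsymbol\eta^{\mathsf T}]\succ0$. Policies are $\mathbf u=\mathbf{Ky}$, with $\mathbf K$ in a subspace $\mathcal K$ of causal matrices. The subspace is QI if $\mathbf{KGK}\in\mathcal K$ for all $\mathbf K\in\mathcal K$. In that case $\mathbf K(\mathbf{GK})^k\in\mathcal K$ for all $k$ (Rotkowitz and Lall, 2006). Hence the passage to the Youla parameter,

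$$\mathbf Q=\mathbf K(I-\mathbf{GK})^{-1},\qquad \mathbf K=\mathbf Q(I+\mathbf{GQ})^{-1},$$

is a polynomial bijection of $\mathcal K$ with polynomial inverse. With block-diagonal weights $\mathbf M,\mathbf R$,

$$J(\mathbf K)=g(\mathbf Q):=\|\mathbf M^{1/2}(I+\mathbf{GQ})\boldsymbol\Sigma^{1/2}\|_F^2+\|\mathbf R^{1/2}\mathbf Q\boldsymbol\Sigma^{1/2}\|_F^2. \tag{1}$$

The quadratic $g$ is strongly convex, so $J$ has a unique minimizer $\mathbf K^\star\in\mathcal K$, with value $J^\star$. Any two policies satisfy

$$\mathbf Q-\mathbf Q'=(I+\mathbf Q'\mathbf G)(\mathbf K-\mathbf K')(I+\mathbf{GQ}). \tag{2}$$

### 2.2 A fixed plant over a growing horizon

Except in Theorem 1, we make the following assumption.

**Assumption 1.** The matrices $A,B,C,M,R$ are constant, $A$ is Schur stable, and the problem data do not depend on $N$.

The plant is then $G(\lambda)=\lambda C(I-\lambda A)^{-1}B$. Fix subspaces $\mathcal S_k\subseteq\mathbb R^{m\times p}$, not all zero, and let $\mathcal S$ be the set of formal series with $K_k\in\mathcal S_k$. We require $KGK\in\mathcal S$ for all $K\in\mathcal S$. This covers centralized control and all QI patterns of sparsity and communication delays.

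Let $\mathcal K_N$ be the QI subspace of time-invariant policies $u_t=\sum_{k\le t}K_ky_{t-k}$ with $K\in\mathcal S$. We denote the corresponding block Toeplitz matrix by $\operatorname{Toep}(K)$. A policy in $\mathcal K_N$ and its Youla parameter are identified with polynomials $K,Q$ of degree less than $N$, related by $Q\equiv K(I-GK)^{-1}$ modulo $\lambda^N$.

The cost per stage is $j_N(Q)=g(\operatorname{Toep}Q)/N$. Its limit for $Q\in H_2$ is

$$j(Q)=\int_{|\lambda|=1}\operatorname{Trace}\big[\big((I+GQ)^*M(I+GQ)+Q^*RQ\big)\Phi\big]\frac{|d\lambda|}{2\pi},$$

where $\Phi$ is the stationary spectral density of the uncontrolled output. Let $Q^\star$ minimize $j$ on $\mathcal S\cap H_2$, and let $j^\star=j(Q^\star)$. Define

$$\Omega_b=\{Q\in\mathcal S\cap H_2: j(Q)\le b\},\qquad \Omega^N_b=\{Q\in\mathcal S:\deg Q<N,\ j_N(Q)\le b\}.$$

Let $\Omega_\infty$ be the set of series in $\mathcal S$ that converge in the disk. All these sets carry the topology of locally uniform convergence.

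For $Q\in\Omega_\infty$, the poles of the controller $Q(I+GQ)^{-1}$ in the disk are the zeros of

$$d_Q=\det(I+GQ).$$

Let $\rho(Q)$ be the smallest modulus of such a zero, with $\rho(Q)=1$ if there is none. Then $r(Q)=1/\rho(Q)$ is the growth rate of the controller's fastest unstable mode, or $1$ if it has no growing mode. Since $d_Q(0)=1$, Hurwitz's theorem shows that $\rho$ and $r$ are continuous.

## 3. Gradient Dominance over Long Horizons

We begin with a benchmark. The Gauss–Newton direction $\mathbf D(\mathbf K)$ minimizes (1) after the closed-loop maps have been linearized at $\mathbf K$. By (2),

$$\mathbf D(\mathbf K)=\arg\min_{\mathbf D\in\mathcal K}\ g\big(\mathbf Q+(I+\mathbf{QG})\mathbf D(I+\mathbf{GQ})\big).$$

**Theorem 1.** *For every QI problem of Section 2.1 and every initial policy, the iteration $\mathbf K\leftarrow\mathbf K+\mathbf D(\mathbf K)$ reaches $\mathbf K^\star$ in at most $\lceil\log_2(N+1)\rceil$ steps.*

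This iteration uses the model. Its role here is to show how few steps a standard method needs when the cost may rise freely.

Guarantees for gradient methods depend instead on the gradient dominance constant

$$\mu_N(b)=\inf\Big\{\frac{\|\nabla J(\mathbf K)\|_F^2}{J(\mathbf K)-J^\star}:\ \mathbf K\in\mathcal K_N,\ J^\star<J(\mathbf K)\le bN\Big\},$$

where the gradient is taken within the subspace.

**Theorem 2.** *Let $j^\star<b<\infty$ and $\bar r(b)=\max_{Q\in\Omega_b}r(Q)$.*

1. *$\lim_{N\to\infty}\mu_N(b)^{1/N}=\bar r(b)^{-2}$.*
2. *The bound $\limsup_N\mu_N(b)^{1/N}\le\bar r(b)^{-2}$ remains true if $\mathcal K_N$ is replaced by any larger QI subspace, such as the time-varying policies with the same sparsity and delays.*
3. *Suppose that $\mathcal S_0\subseteq\mathcal S_1\subseteq\cdots$ and that $GK$ is not nilpotent for some $K\in\mathcal S$. Then $\bar r(b)>1$.*

The hypotheses of part 3 say that controllers do not forget information and that some feedback loop can be closed. The constant of Furieri et al. (2020) is then exponentially small at every cost per stage above the optimum. Both theorems are proved in Appendix B.

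## 4. Reaching a Good Policy within a Cost Budget

A small gradient dominance constant weakens one guarantee, but a better search direction might still be fast. We now treat all directions at once.

### 4.1 Step-complexity bounds

Fix a target $\gamma$ and a budget $b$ with $j^\star<\gamma<j(0)<b$. A *run* is a sequence $\mathbf K^{(0)}=0,\dots,\mathbf K^{(T)}$ in $\mathcal K_N$ with $J(\mathbf K^{(T)})\le\gamma N$. It is *$b$-safe* if $J\le bN$ on every segment $[\mathbf K^{(i)},\mathbf K^{(i+1)}]$. Let $T_N(b,\gamma)$ be the least number of steps of a $b$-safe run, and let $L_N(b,\gamma)$ be the infimum of the Frobenius lengths of such runs.

For large $N$, a run is safe whenever its cost does not increase along its steps. This includes gradient, natural gradient, Gauss–Newton and quasi-Newton methods whose steps stop at or before the first local minimum along a descent direction.

Both quantities are governed by how unstable the controller must become on the way to the target:

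$$\beta(b,\gamma)=\inf\Big\{\max_{0\le t\le1}r(Q^{(t)}):\ Q^{(\cdot)}\text{ is a continuous path in }\Omega_b\text{ from }0\text{ to }\Omega_\gamma\Big\}.$$

This definition includes $b=\infty$.

**Theorem 3.** *Let $b<\infty$ and $\beta=\beta(b,\gamma)$.*

1. *$T_N(b,\gamma)\le\beta^{N/2}e^{o(N)}$. If $\beta>1$, then $T_N(b,\gamma)\ge e^{N/c}$ for large $N$. Thus subexponentially many steps suffice if and only if $\beta=1$.*
2. *$\lim_{N\to\infty}(1+L_N(b,\gamma))^{1/N}=\beta$.*
3. *If $\beta>1$, the lower bound $\beta^{N-o(N)}$ on length also holds for runs that satisfy the budget only at their iterates, provided their longest step is $o(\sqrt N)$.*

Part 3 covers the zeroth-order algorithm of Furieri et al. (2020), started at zero in an orthonormal basis of $\mathcal K_N$. Their analysis keeps the iterates, with the prescribed probability, in a sublevel set of height $O(N)$, and bounds each step by a parameter $\rho_0$. If $\rho_0$ is bounded and $\beta>1$, exponentially many iterations are therefore necessary.

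Next we let the budget grow with the horizon.

**Theorem 4.** *There is a constant $c$, independent of $b$, such that for all $N,b\ge c$,*

$$T_N(b,\gamma)\le c\,(\log b)\exp\Big(\frac{cN}{\log b}\Big).$$

*If $\beta(\infty,\gamma)>1$, then also*

$$T_N(b,\gamma)\ge \frac1c\exp\Big(\frac{N}{c\log b}\Big).$$

In the second case, $\log T_N\cdot\log b\asymp N$ for large $N$ and all $c\le b\le e^{N/\log N}$. Any run with polynomially many steps must cross policies of cost $e^{\Omega(N/\log N)}$, and the run of Theorem 1 crosses policies of cost $e^{\Omega(N/\log\log N)}$.

The hypothesis $\beta(\infty,\gamma)>1$ holds for $\gamma$ near $j^\star$ whenever $r(Q^\star)>1$, because $\Omega_\gamma$ shrinks to $Q^\star$. Both theorems are proved in Appendix C. The runs that give the upper bounds use the model, and serve to show that the lower bounds are sharp.

### 4.2 A sharp threshold for scalar plants

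Let $m=p=1$, let $\mathcal S$ contain all series, and suppose that $G$ has no zeros on the unit circle. Define

$$j^\flat=\inf\big\{j\big((e^{G\varphi}-1)/G\big):\ \varphi\text{ a real polynomial}\big\}.$$

Appendix D shows that $j^\flat$ is the infimal cost of the controllers that can be deformed to zero through stable stabilizing controllers. It also proves the following result.

**Theorem 5.**

1. *If $\gamma>j^\flat$, then $T_N(b,\gamma)=O(1)$ as $N\to\infty$, for some finite $b$.*
2. *If $\gamma<j^\flat$, then $\beta(\infty,\gamma)>1$. Hence $T_N(b,\gamma)=e^{\Theta(N)}$ for every finite $b>j(0)$.*
3. *Let $G=\lambda+4\lambda^3$ and $M=1$. For every integer $k\ge1$ and every $\epsilon>0$, there are a realization, noise covariances and a weight $R>0$ such that $j^\star\ge1$, an FIR controller has cost at most $1+\epsilon$, and $j^\flat\ge e^{\pi k}/4$.*

In part 3, an almost optimal policy lies at distance $O(\sqrt N)$ from the start. Yet for every fixed budget, each safe run to it is exponentially long. The connected components of the infinite-horizon set of stable stabilizing controllers thus reappear as running time.

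### 4.3 Time-varying policies

Untying the gains at different times removes the lower bound on the number of steps. It does not remove exponential distances.

**Proposition 6.**

1. *Let $\mathcal K$ be a QI subspace defined by a sparsity pattern. From any policy, $\lceil cN\log(1/\epsilon)\rceil$ straight steps along which $J$ is nonincreasing suffice to reduce the optimality gap by a factor $\epsilon\in(0,1)$.*
2. *There is a scalar plant such that, when $\mathcal K$ contains all causal policies and $N$ is large, $J(\mathbf K)-J^\star\le1/c$ implies $\|\mathbf K\|_F\ge e^{N/c}$.*

By part 2, methods with bounded steps can need exponential time even for centralized time-varying control. The proof is in Appendix D.

## 5. Conclusions

Under QI, a finite horizon guarantees a unique stationary point but does not guarantee efficient descent. For time-invariant policies, the gradient dominance constant, the distance travelled and the number of safe steps are all governed by unstable controller poles. The lower bounds do not apply to methods that jump across regions of very high cost or that change the parametrization.

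Two questions remain open. One is whether $\beta=1$ implies polynomially many steps for multivariable plants. The other is whether gradient descent over time-varying sparse policies can be exponentially slow when the optimal gains stay bounded.

## Appendix A. Properties of the cost function

By Assumption 1, the blocks of $\mathbf G$ and $\boldsymbol\Sigma$ decay geometrically away from the diagonal, uniformly in $N$. Also $\boldsymbol\Sigma\succeq I\otimes\Sigma_v$. Hence there is $\kappa\ge1$, independent of $N$, such that the quadratic part of $g$ lies between $\kappa^{-1}\|\mathbf Q\|_F^2$ and $\kappa\|\mathbf Q\|_F^2$, and

$$\kappa^{-1}\|\mathbf Q\|_F^2\le g(\mathbf Q)\le\kappa(N+\|\mathbf Q\|_F^2). \tag{3}$$

We have $\|\operatorname{Toep}X\|_F^2=\sum_{k<N}(N-k)\|X_k\|_F^2$. It follows that

$$\big|\sqrt{j_N(Q)}-\sqrt{j_N(Q')}\big|\le\sqrt\kappa\,\|[Q-Q']_N\|_2. \tag{4}$$

If $X$ is holomorphic on $|\lambda|\le s\le1$, Parseval's identity gives

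$$N^{-1/2}\|\operatorname{Toep}X\|_F\le\|[X]_N\|_2\le s^{-N}\max_{|\lambda|=s}\|X(\lambda)\|_F. \tag{5}$$

Define $\mathcal B_b=\{Q\in\mathcal S:\|Q_k\|_F^2\le\kappa b(k+1)\text{ for all }k\}$. This is a compact convex subset of $\Omega_\infty$. Its topology is that of coefficientwise convergence, and is induced by the norm $|Q|_*=\sum_k2^{-k}\|Q_k\|_F$. In particular, $r$ is uniformly continuous on $\mathcal B_b$.

**Lemma 7.** *Let $j^\star<b<\infty$.*

1. *$j_N\to j$ uniformly on compact subsets of $H_2$.*
2. *$\Omega_b$ and $\Omega_b^N$ are compact convex subsets of $\mathcal B_b$.*
3. *$\sup_{Q\in\Omega_b^N}\operatorname{dist}_*(Q,\Omega_b)\to0$ as $N\to\infty$.*

**Proof.** For polynomial $Q$, the signals $y,u$ are outputs of a stable system driven by white noise, so the expected stage cost tends to $j(Q)$. Density and (4) give part 1.

The inclusions in part 2 follow from (3) and $N/(N-k)\le k+1$ for $k<N$. Both sets are closed, bounded and convex in $H_2$. They are therefore weakly compact, hence compact in $\mathcal B_b$.

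For part 3, suppose that $Q^{(N)}\in\Omega_b^N$ converges to $Q$ along a subsequence. By (3) and Fatou's lemma, $Q\in H_2$. Fix a polynomial $P\in\mathcal S$ and put $\mathbf P=\operatorname{Toep}P$. The blocks of

$$\nabla g(\mathbf P)=2\big(\mathbf G^{\mathsf T}\mathbf M(I+\mathbf{GP})+\mathbf{RP}\big)\boldsymbol\Sigma$$

decay geometrically, uniformly in $N$. Thus $Dj_N(P)[X]=\sum_k\langle\Gamma_k^N,X_k\rangle$, with $\|\Gamma_k^N\|_F\le c\vartheta^k$ for some $\vartheta<1$. Since $2Dj_N(P)[X]=j_N(P+X)-j_N(P-X)$, part 1 shows that $\Gamma_k^N$ converges to the corresponding coefficient of $Dj(P)$. Convexity and dominated convergence give

$$b\ge j_N(P)+Dj_N(P)[Q^{(N)}-P]\longrightarrow j(P)+Dj(P)[Q-P].$$

Letting $P\to Q$ in $H_2$ yields $j(Q)\le b$. Compactness of $\mathcal B_b$ completes the proof. ∎

The next lemma turns an unstable pole into a large distance between policies.

**Lemma 8.** *Fix $b<\infty$, $\sigma\in(0,1)$ and $t\in[0,1)$. For $Q\in\Omega_b^N$, let $\mathbf K,\mathbf K'$ be the policies with Youla parameters $Q,tQ$. Then, uniformly in $N$ and $Q$,*

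$$1+\|\mathbf K-\mathbf K'\|_F\ge c^{-1}(\sigma r(Q))^N.$$

**Proof.** We may assume $\rho(Q)<\sigma$. Choose $a$ with $|a|=\rho(Q)$ and a unit vector $v$ with $G(a)Q(a)v=-v$. By (2), the function

$$E=(1-t)Q-(I+tQG)(K-K')(I+GQ)$$

vanishes to order $N$ at zero. On $|\lambda|\le\sigma$ its norm is at most $c(1+\|\mathbf K-\mathbf K'\|_F)$. By Schwarz's lemma, $\|E(a)\|$ is at most $(|a|/\sigma)^N$ times this bound. On the other hand, $\|E(a)v\|=(1-t)\|Q(a)v\|\ge(1-t)/\|G\|_\infty$. ∎

## Appendix B. Gauss–Newton steps and gradient dominance

### B.1 Proof of Theorem 1

The derivative of $\mathbf K\mapsto\mathbf Q$ is a linear bijection of $\mathcal K$. Therefore

$$(I+\mathbf{QG})\,\mathbf D(\mathbf K)\,(I+\mathbf{GQ})=\mathbf Q^\star-\mathbf Q, \tag{6}$$

where $\mathbf Q^\star$ is the Youla parameter of $\mathbf K^\star$. Put $\mathbf E=\mathbf K-\mathbf K^\star$. By (2), the right side equals $-(I+\mathbf{QG})\mathbf E(I+\mathbf{GQ}^\star)$. Moreover,

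$$(I+\mathbf{GQ})^{-1}=I-\mathbf{GK}=(I+\mathbf{GQ}^\star)^{-1}-\mathbf{GE}.$$

Hence the error after one step is

$$\mathbf E+\mathbf D(\mathbf K)=\mathbf E\,(I+\mathbf{GQ}^\star)\,\mathbf{GE}.$$

Say that a block matrix has delay $\ell$ if its $(t,s)$ block vanishes whenever $t-s<\ell$. Delays add under multiplication, and $\mathbf G$ has delay $1$. Each step therefore raises the delay of the error from $\ell$ to $2\ell+1$. After $T$ steps the delay is $2^T-1$, and a policy with delay $N$ is zero. ∎

### B.2 Proof of Theorem 2

Write $\Delta=J(\mathbf K)-J^\star$.

*Lower bound on $\mu_N$.* Fix $s<s'<1/\bar r(b)$. By Lemma 7, for large $N$ the set $\Omega_b^N$ lies in the compact set $\{Q\in\mathcal B_b:\rho(Q)\ge s'\}$. On that set, $(I+GQ)^{-1}$ and $(I+QG)^{-1}$ are uniformly bounded for $|\lambda|\le s$. Thus (5) and (6) give

$$\|\mathbf D(\mathbf K)\|_F\le c\sqrt N s^{-N}\|\mathbf Q^\star-\mathbf Q\|_F\le c\sqrt{N\Delta}\,s^{-N}.$$

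Also $\langle\nabla J,\mathbf D(\mathbf K)\rangle=\langle\nabla g,\mathbf Q^\star-\mathbf Q\rangle=-2\Delta$. By Cauchy–Schwarz, $\mu_N(b)\ge s^{2N}/(cN)$. Now let $s\uparrow1/\bar r(b)$.

*Upper bound on $\mu_N$.* This argument works in any QI subspace containing $\mathcal K_N$. We use the standard length estimate for the gradient flow (Karimi et al., 2016). Along the flow in $\{J\le bN\}$,

$$-\frac{d}{dt}\sqrt\Delta\ge\frac12\sqrt{\mu_N(b)}\,\|\dot{\mathbf K}\|_F.$$

Since the minimizer is unique, this sublevel set has diameter at most $4\sqrt{bN/\mu_N(b)}$.

Move a maximizer of $r$ on $\Omega_b$ slightly toward $Q^\star$ and approximate it by a nonzero polynomial $P\in\mathcal S$. Then $j(P)<b$, and $r(P)$ is as close to $\bar r(b)$ as we wish. Choose $t\in[0,1)$ with $j(tP)<b$. For large $N$, both $P$ and $tP$ lie in $\Omega_b^N$.

The distance between their policies is bounded away from zero, as the first nonzero coefficients show. By Lemma 8 it is therefore at least $c^{-1}(\sigma r(P))^N$. Hence $\mu_N(b)\le cN(\sigma r(P))^{-2N}$. Letting $\sigma\uparrow1$ and $r(P)\to\bar r(b)$ proves parts 1 and 2.

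*Part 3.* Choose a polynomial $P\in\mathcal S$ with $j(P)<b$. Since some $GK$ is not nilpotent, $\det(I+tGK)\not\equiv1$ for some real $t$, and the same holds for a truncation of $tK$. Taking either this truncation or zero, we obtain a polynomial $P'\in\mathcal S$ with $d_{P'}\ne d_P$.

Choose a non-real $a_0$ on the unit circle with $d_{P'}(a_0)\ne d_P(a_0)$. The polynomial $\zeta\mapsto d_{P+\zeta(P'-P)}(a)$ is nonconstant at $a=a_0$. By Hurwitz's theorem it has a root $\zeta(a)$ that stays bounded as $a\to a_0$ in the disk.

Let $k_a(\lambda)=(1-|a|^2)/(1-\bar a\lambda)$. Then $k_a(a)=1$, while $k_{\bar a}(a)\to0$ and $\|k_a\|_2\to0$. We can thus choose a bounded $\alpha$ such that the real series $\varphi=\alpha k_a+\bar\alpha k_{\bar a}$ satisfies $\varphi(a)=\zeta(a)$.

The series $Q=P+\varphi(P'-P)$ lies in $\mathcal S$, because the $\mathcal S_k$ are nested. It satisfies $d_Q(a)=0$, and $j(Q)<b$ for $a$ close to $a_0$. Hence $\bar r(b)>1$. ∎

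## Appendix C. Proofs of Theorems 3 and 4

The lower bounds combine two facts: a safe step barely changes $\rho$, and every run must change it by a fixed amount. We prove these first and then construct the runs for the upper bounds.

### C.1 A safe step barely moves the fastest pole

**Lemma 9.** *Fix $s\in(0,1)$. There is $c$ such that the following holds for all $N$ and all $b\ge2$. If $J\le bN$ on a segment of $\mathcal K_N$ whose endpoints have Youla parameters $Q,Q'$, then*

$$\big|\min(\rho(Q),s)-\min(\rho(Q'),s)\big|\le c\exp\Big(-\frac N{c\log b}\Big).$$

**Proof.** We compare the segment of policies with the segment of Youla parameters. For $\theta\in[0,1]$, let $Q^{(\theta)}$ be the Youla parameter of $K^{(\theta)}=(1-\theta)K+\theta K'$, and let $P^{(\theta)}=\theta Q+(1-\theta)Q'$. Both lie in $\Omega_b^N$, the first by hypothesis and the second by convexity. Modulo $\lambda^N$,

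$$(I+GQ)(I-GK^{(\theta)})(I+GQ')\equiv(1-\theta)(I+GQ')+\theta(I+GQ)=I+GP^{(\theta)}.$$

Take determinants and use $\det(I-GK^{(\theta)})\,d_{Q^{(\theta)}}\equiv1$. This gives

$$F:=d_Q\,d_{Q'}\equiv d_{Q^{(\theta)}}\,d_{P^{(\theta)}}\pmod{\lambda^N}. \tag{7}$$

Fix $s<s'<\sigma<1$. By Lemma 7, both sides of (7) are bounded on $|\lambda|\le\sigma$ by $\Lambda=b^{c}$. By Schwarz's lemma they differ by at most $2\Lambda(s/\sigma)^N$ on $|\lambda|\le s$.

Let $\mathcal I$ be the interval between the two numbers in the statement, and assume $|\mathcal I|>0$. The function $\theta\mapsto\rho(P^{(\theta)})$ is continuous and joins $\rho(Q')$ to $\rho(Q)$. So for each $x\in\mathcal I$, some $d_{P^{(\theta)}}$ has a zero of modulus $x$. Consequently,

$$\min_{|\lambda|=x}|F(\lambda)|\le2\Lambda(s/\sigma)^N\qquad\text{for all }x\in\mathcal I. \tag{8}$$

We now bound this minimum from below. Since $F(0)=1$, Jensen's formula shows that $F$ has $n\le c\log\Lambda$ zeros $a_i$ in $|\lambda|<s'$. Write

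$$F=H\prod_{i=1}^n\frac{s'(\lambda-a_i)}{s'^2-\bar a_i\lambda}.$$

In $|\lambda|<s'$, the function $H$ has no zeros, $|H|\le\Lambda$ and $|H(0)|\ge1$. Harnack's inequality for $\log(\Lambda/|H|)$ gives $|H|\ge\Lambda^{-c}$ on $|\lambda|\le s$.

On $|\lambda|=x$, the $i$-th factor has modulus at least $\big|x-|a_i|\big|/2$. By Chebyshev's extremal property, a monic polynomial of degree $n$ has modulus at least $(|\mathcal I|/4)^n$ somewhere on $\mathcal I$. Applying this to $\prod_i(x-|a_i|)$ and using (8), we obtain

$$\Lambda^{-c}(|\mathcal I|/8)^{c\log\Lambda}\le2\Lambda(s/\sigma)^N.$$

Raising both sides to the power $1/(c\log\Lambda)$ proves the lemma. ∎

### C.2 Lower bounds

**Lemma 10.** *Let $j(0)<b\le\infty$ and $\beta'<\beta(b,\gamma)$. For large $N$, every $b$-safe run passes through a policy with $r(Q)>\beta'$. If $b<\infty$, every run as in Theorem 3(3) has an iterate with $r(Q)>\beta'$.*

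**Proof.** Let $b<\infty$. Choose $\epsilon>0$ so that $r$ differs by at most $(\beta(b,\gamma)-\beta')/2$ between points of $\mathcal B_b$ at distance at most $2\epsilon$.

Consider a sequence in $\Omega_b^N$ from $0$ to $\Omega_\gamma^N$ whose consecutive points are within $\epsilon$. For large $N$, Lemma 7 lets us replace each point by a point of $\Omega_b$ within $\epsilon$. We keep the first point at zero and place the last in $\Omega_\gamma$. The polygon through the new points is a path in $\Omega_b$ that stays within $2\epsilon$ of the sequence. By the definition of $\beta(b,\gamma)$, the sequence has a point with $r>\beta'$.

Sampling a safe run finely gives such a sequence. So do the iterates in Theorem 3(3), for large $N$. Indeed, for fixed $k$, a step of length $o(\sqrt N)$ changes $K_0,\dots,K_k$ by $o(1)$. These coefficients are bounded on $\mathcal B_b$, and $Q_k$ is a fixed polynomial in them.

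If $b=\infty$, the Youla parameters along the run already form a path in $\Omega_\infty$. Append the segment from its endpoint to a nearest point of $\Omega_\gamma$. By Lemma 7 and uniform continuity on $\mathcal B_\gamma$, this raises the maximum of $r$ by $o(1)$. ∎

Lemma 10 and Lemma 8 with $t=0$ show that each of these runs reaches a policy with $1+\|\mathbf K\|_F\ge c^{-1}(\sigma\beta')^N$ when $b<\infty$. Letting $\sigma\uparrow1$ and $\beta'\uparrow\beta$ proves the lower bounds on length.

For the number of steps, take $\beta'>1$ in Lemma 10 and fix $s\in(1/\beta',1)$. Stop the run at a point with $r>\beta'$. Up to that point, $\min(\rho,s)$ has fallen from $s$ to below $1/\beta'$. Lemma 9, applied with budget $\max(b,2)$, gives

$$s-\frac1{\beta'}\le cT\exp\Big(-\frac{N}{c\log\max(b,2)}\Big).$$

This is the lower bound in Theorem 3(1). If $\beta(\infty,\gamma)>1$, we use Lemma 10 with infinite budget. Then $\beta'$, $s$ and the threshold on $N$ do not depend on $b$, which gives the lower bound in Theorem 4.

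### C.3 Upper bounds for a fixed budget

Fix $s<1/\beta$ and a path in $\Omega_b$ from $0$ to $\Omega_\gamma$ on which $\rho>s$. By uniform continuity we may take the path to be polygonal. Move every vertex except the first slightly toward $Q^\star$ and truncate it. We obtain a polygon of polynomials on which $\rho>s$ and $j<b$, with $j<\gamma$ at its end. By Lemma 7, for large $N$ the last two inequalities hold for $j_N$ with a fixed margin.

On an edge $Q^{(t)}$, the controllers $K^{(t)}=Q^{(t)}(I+GQ^{(t)})^{-1}$ form a smooth curve in the supremum norm on $|\lambda|\le s$. Divide the edge into $\ell$ equal parts and join the resulting controllers by chords. Each point of a chord is within $c\ell^{-2}$ of some $K^{(t)}$. For $\ell\ge c$, its Youla parameter is then within $c\ell^{-2}$ of $Q^{(t)}$ in the same norm.

By (4) and (5), the corresponding values of $\sqrt{j_N}$ differ by at most $cs^{-N}\ell^{-2}$. Taking $\ell$ to be a large constant multiple of $s^{-N/2}$ therefore gives a $b$-safe run. By (5), its length is at most $c\sqrt Ns^{-N}$. Letting $s\uparrow1/\beta$ completes the proof of Theorem 3. ∎

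### C.4 Upper bound for a growing budget

The idea is to give the moving poles high multiplicity, which permits longer steps.

Fix a polynomial $P\in\mathcal S$ with $j(P)<\gamma$, so that $j_N(P)\le\gamma$ for large $N$. Put $\mathbf P=\operatorname{Toep}P$ and $\mathbf X=\mathbf{GP}$. Then $\mathbf{PX}^N=0$, and $\|\mathbf X\|\le\chi$ for some $\chi\ge1$ independent of $N$.

To a real series $S(x)=1+\sum_{k\ge1}S_kx^k$ associate

$$\mathbf Q_S=\sum_{k=1}^NS_k\mathbf{PX}^{k-1},\qquad \mathbf K_S=\mathbf P\,\Big(\frac{1-1/S}{x}\Big)(\mathbf X).$$

Both lie in $\mathcal K_N$ by QI. Since $I+\mathbf{GQ}_S=S(\mathbf X)$, the Youla parameter of $\mathbf K_S$ is $\mathbf Q_S$. The seminorm $|S|_\chi=\sum_{k\le N}|S_k|\chi^k$ is submultiplicative, and (3) gives $J(\mathbf K_S)\le cN|S|_\chi^2$.

Fix an integer $n\ge1$, and set $\ell=\lceil8(n+1)(2\chi)^{N/n}\rceil$ and $\tau=1/\ell$. The run visits $\mathbf K_S$ for

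$$S=(1+tx)^{n+1}\quad(t=0,\tau,\dots,1),\qquad\text{then}\qquad S=(1+x)(1+tx)^n\quad(t=1-\tau,\dots,0).$$

It has $2\ell$ steps, starts at zero and ends at the Youla parameter $P$.

Each step joins $Vw^\nu$ and $V(w+\tau x)^\nu$, where $w=1+tx$, $t\in[0,1]$, $\nu\in\{n,n+1\}$ and $V\in\{1,1+x\}$. Since $\mathbf K_S$ is affine in $1/S$, the points of this step correspond to

$$S=Vw^\nu F(\tau x/w),\qquad F(\xi)=\big(1-\theta+\theta(1+\xi)^{-\nu}\big)^{-1},\qquad\theta\in[0,1].$$

For $|\xi|\le1/(4\nu)$ we have $|(1+\xi)^{-\nu}-1|\le1/3$, and hence $|F(\xi)|\le2$. Cauchy's estimate yields

$$S=V\sum_{k\ge0}F_k\tau^k\,x^kw^{\nu-k},\qquad|F_k|\tau^k\le2\varepsilon^k,\qquad\varepsilon=\tfrac12(2\chi)^{-N/n}.$$

For $k\le\nu$ we have $|x^kw^{\nu-k}|_\chi\le(2\chi)^{n+1}$. For $k>\nu$, the function $x^kw^{\nu-k}$ is bounded by $1$ on $|x|\le1/2$, so $|x^kw^{\nu-k}|_\chi\le2(2\chi)^N$. Summing over $k$,

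$$|S|_\chi\le2\chi\big(4(2\chi)^{n+1}+8\varepsilon^{n+1}(2\chi)^N\big)\le5(2\chi)^{n+2}.$$

The run is therefore $b$-safe whenever $c(2\chi)^{2n}\le b$. For large $b$, the largest such $n$ is comparable to $\log b$. Then $2\ell\le c(\log b)\exp(cN/\log b)$, which completes the proof of Theorem 4. ∎

## Appendix D. Details on scalar plants and time-varying policies

### D.1 Proof of Theorem 5

*Part 1.* Choose $\varphi$ with $j((e^{G\varphi}-1)/G)<\gamma$. The controllers $K^{(t)}=(1-e^{-tG\varphi})/G$, for $t\in[0,1]$, form a smooth curve in the supremum norm on the closed disk, and $1-GK^{(t)}$ has no zeros there. Choose $b$ larger than the maximum of $j$ along this curve. The chord argument of Appendix C.3 now applies with $s=1$, and gives a number of steps independent of $N$.

*Part 2.* Put $S=1+GQ$ and normalize $\log S(0)=0$. Call $Q$ *principal* if $\log S$ vanishes at every zero of $G$ in the disk.

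Fix $s<1$ larger than the moduli of these zeros. Along a path that starts at $0$ and has $\rho>s$, the values of $\log S$ at these zeros are continuous and lie in $2\pi i\mathbb Z$. Hence every point of the path is principal.

We claim that a principal $Q\in H_2$ with $\rho(Q)=1$ satisfies $j(Q)\ge j^\flat$. At each zero of $G$ in the disk, $\log S$ vanishes to the same order as $S-1$, hence at least to the order of $G$. For $\sigma<1$, let $p_\sigma$ be the Hermite interpolant of $\log S(\sigma\lambda)$ at these zeros, counted with multiplicity. It is a real polynomial of bounded degree, and $p_\sigma\to0$ as $\sigma\uparrow1$.

The function

$$\varphi_\sigma=\big(\log S(\sigma\lambda)-p_\sigma\big)/G$$

is holomorphic on the closed disk, so it is a uniform limit of real polynomials. Moreover, $e^{G\varphi_\sigma}=S(\sigma\lambda)e^{-p_\sigma}\to S$ in $H_2$. Since $G$ has no zeros on the circle, $(e^{G\varphi_\sigma}-1)/G\to Q$ in $H_2$. This proves the claim. Together with the curve in part 1, it also justifies the interpretation of $j^\flat$ in Section 4.2.

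Suppose now that $\beta(\infty,\gamma)=1$. Take paths along which $\max r\to1$. Their endpoints have a limit point $Q\in\Omega_\gamma$, which is principal and has $\rho(Q)=1$. The claim gives $\gamma\ge j^\flat$. Thus $\gamma<j^\flat$ forces $\beta(b,\gamma)\ge\beta(\infty,\gamma)>1$, and Theorem 3 applies.

*Part 3.* The zeros of $G$ are $0$ and $\pm i/2$, so $(1-e^{4\pi k\lambda})/G$ is entire. Let $K^\circ$ be a Taylor polynomial of this function, and put $\psi=1-GK^\circ$. Take the degree high enough that $|\psi e^{-4\pi k\lambda}-1|<1$ on the closed disk. Then $\psi$ has no zeros there, and its logarithm satisfies $\log\psi(0)=0$ and $\log\psi(i/2)=2\pi ik$.

We realize $\Phi=|\psi|^2$ as follows. Let $A$ be the upper shift matrix of size $n>\max(2,\deg\psi)$, with $C=(1,0,\dots,0)$ and $B=(1,0,4,0,\dots,0)^{\mathsf T}$. For small $\delta>0$, the Fejér–Riesz theorem gives a real polynomial $h$ of degree less than $n$ with $|h|^2=|\psi|^2-(n+1)\delta$ on the circle. Identify $h$ with its coefficient vector, and set $\Sigma_w=hh^{\mathsf T}+\delta I$ and $\Sigma_v=\delta$. Then

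$$j(Q)=\|S\psi\|_2^2+R\|Q\psi\|_2^2\ge|S(0)\psi(0)|^2=1.$$

The FIR controller $K^\circ$ has $S=1/\psi$ and $Q\psi=K^\circ$. Its cost is $1+\epsilon$ when $R=\epsilon/\|K^\circ\|_2^2$.

If instead $S=e^{G\varphi}$, then $S\psi=e^f$ with $f(0)=0$ and $f(i/2)=2\pi ik$. On $|\lambda|=3/4$, Cauchy–Schwarz gives $|e^f|\le2\|e^f\|_2$. The Borel–Carathéodory inequality with radii $1/2$ and $3/4$ yields

$$2\pi k\le4\max_{|\lambda|=3/4}\operatorname{Re}f\le4\log(2\|e^f\|_2).$$

Hence $j^\flat\ge e^{\pi k}/4$. ∎

### D.2 Proof of Proposition 6

*Part 1.* Let $\mathbf Y\in\mathcal K$ be supported on block row $t$, and put $\mathbf F=(I+\mathbf{GQ})^{-1}$. The nonzero block columns of $\mathbf Y$ have index at most $t$, while the nonzero block rows of $\mathbf{FGY}$ have index above $t$. Thus $\mathbf{YFGY}=0$. By (2), the policy with Youla parameter $\mathbf Q+\theta\mathbf Y$ is

$$\mathbf K+\theta(I+\mathbf{QG})^{-1}\mathbf Y(I+\theta\mathbf{FGY})^{-1}\mathbf F=\mathbf K+\theta(I+\mathbf{QG})^{-1}\mathbf{YF}.$$

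Changing one block row of $\mathbf Q$ is therefore a straight step in $\mathbf K$.

Take the gradient of $g$ within $\mathcal K$, keep only its largest block row, and multiply by $-1/(2\kappa)$ to obtain $\mathbf Y$. This matrix lies in $\mathcal K$ because $\mathcal K$ is a sparsity subspace. Along the step, $g$ decreases monotonically by at least

$$\frac{\|\nabla g\|_F^2}{4\kappa N}\ge\frac{J(\mathbf K)-J^\star}{\kappa^2N}.$$

Iterating proves the claim.

*Part 2.* Take $G=\lambda$, $M=1$, $R=8$ and $\Phi=|\psi|^2$ with $\psi=(1+0.9\lambda)^3$. Use the realization above with $B=(1,0,\dots,0)^{\mathsf T}$. Let $x_0$ be centered, with the stationary Kalman prediction-error covariance. The innovations representation is then time-invariant, so $\boldsymbol\Sigma=\boldsymbol\Psi\boldsymbol\Psi^{\mathsf T}$, where $\boldsymbol\Psi$ is the square lower triangular Toeplitz matrix of $\psi$.

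The matrix $\mathbf S=I+\mathbf{GQ}$ ranges over all unit lower triangular matrices. Completing the square entrywise in $\mathbf S\boldsymbol\Psi$ gives

$$J=\|\mathbf S\boldsymbol\Psi\|_F^2+8\|(\mathbf S-I)\boldsymbol\Psi\|_F^2=J^\star+9\|(\mathbf S-\mathbf S^\star)\boldsymbol\Psi\|_F^2,$$

where $\mathbf S^\star$ is the Toeplitz matrix of $S^\star=(8+1/\psi)/9$. In particular, $\mathbf E=\mathbf S-\mathbf S^\star$ satisfies $\|\mathbf E\|_F^2\le c(J-J^\star)$.

The function $S^\star$ vanishes at the point $a$ given by $1+0.9a=e^{i\pi/3}/2$, and $|a|=\sqrt3/1.8<1$. Choose $s\in(|a|,1)$ such that $S^\star$ has no zeros on $|\lambda|=s$. Write $\|x\|_{(s)}^2=\sum_ts^{2t}|x_t|^2$.

Let $x$ be the first column of $\mathbf S^{-1}=I-\mathbf{GK}$, viewed as a polynomial, and put $f=S^\star x-1$. Up to degree $N$, the coefficients of $f$ are those of $-\mathbf Ex$. Since $\mathbf E$ is lower triangular,

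$$\|f\|_{(s)}\le\|\mathbf E\|_F\|x\|_{(s)}+cs^N\|x\|_2.$$

Because $f(a)=-1$, we have $\|f\|_{(s)}\ge1/c$. The choice of $s$ then gives $\|x\|_{(s)}\le c\|1+f\|_{(s)}\le c\|f\|_{(s)}$. If $J-J^\star$ is below a sufficiently small constant, the first term on the right can be absorbed into the left side. We conclude that

$$1+\|\mathbf K\|_F\ge\|x\|_2\ge s^{-N}/c.\qquad∎$$
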